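# Convex Penalization With the Oracle Property in Nonparametric Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

The oracle property is usually obtained from a nonconvex criterion or from a preliminary fit, because the familiar convex penalties are biased and require an irrepresentable condition. In this article we construct a selection penalty that depends on the design but not on the responses. Adding it to the smoothing spline criterion gives a single convex program, however large the number $p$ of covariates. For bounded covariates and sub-Gaussian errors, under eigenvalue, sparsity, and minimum signal conditions, the solution equals the oracle smoothing spline with high probability, simultaneously over a range of smoothing parameters. No irrepresentable condition is needed. This answers a question of Wang, Li, and Huang on decoupling smoothing from selection.

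An added quadratic term makes the penalty itself convex and, on the same event, only multiplies the solution by a known constant. For Gaussian errors, a regular nondegenerate design, and a fixed number of relevant variables, we show that some convex penalty has the oracle property if and only if $\log p=o(nr_n^2)$. Here $n$ is the number of subjects and $r_n$ is the oracle's rate of convergence. In linear regression, the construction gives a convex penalty that recovers the support under a restricted eigenvalue condition. For a fixed restricted eigenvalue and polynomially bounded coefficients, the signal it needs is within a logarithmic factor of optimal.

KEY WORDS: Convex optimization; Irrepresentable condition; Longitudinal data; Oracle property; Smoothing spline.

## 1. INTRODUCTION

Varying-coefficient (VC) models (Hastie and Tibshirani 1993; Hoover, Rice, Wu, and Yang 1998) describe how the effects of covariates on a repeatedly measured response change over time. Subject $i$ is observed at times $t_{i1},\dots,t_{iJ_i}$ in $[0,1]$, and

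$$y_i(t_{ij})=\mathbf x_i(t_{ij})^T\beta(t_{ij})+\varepsilon_i(t_{ij}),\qquad i=1,\dots,n, \tag{1}$$

where $\mathbf x_i=(x_i^{(1)},\dots,x_i^{(p)})^T$ and $\beta=(\beta_1,\dots,\beta_p)^T$ is a vector of smooth functions. Errors within a subject may be correlated. Let $S=\{k:\beta_k\ne0\}$ have $s$ elements. A procedure has the oracle property if it identifies $S$ and is asymptotically equivalent to the estimator that would be used if $S$ were known.

Wang, Li, and Huang (2008) established this property for fixed $p$, using regression splines and the nonconvex SCAD penalty of Fan and Li (2001). They noted that a roughness penalty would control smoothness more finely. They set aside the convex COSSO penalty (Lin and Zhang 2006), whose one parameter must both smooth and select, and asked for a unified penalization method that decouples the two tasks.

Later work follows two main lines. Convex penalties give optimal or nearly optimal rates in high-dimensional additive and VC models (Meier, van de Geer, and Bühlmann 2009; Koltchinskii and Yuan 2010; Klopp and Pensky 2015; Tan and Zhang 2019). Lu, Zhang, Wang, and Ran (2026) recently combined group sparsity with smoothing for longitudinal data. Oracle-type results for the functions have instead relied on nonconvex criteria (Xue and Qu 2012), response-dependent weights (Storlie, Bondell, Reich, and Zhang 2011; Wei, Huang, and Li 2011), or a second smoothing stage (Gregory, Mammen, and Wahl 2021). Closest to the decoupling question is the adaptive elastic net of Mirshani and Reimherr (2021) for functional responses, which has separate parameters for smoothing and selection.

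The division reflects two objections to convex penalties. The first is bias (Fan and Li 2001; Zou 2006; Bellec 2018). The second is that the lasso and group lasso select consistently only under an irrepresentable condition on the design (Zhao and Yu 2006; Bach 2008). Folded concave penalties overcome both (Zhang 2010; Fan, Xue, and Zou 2014; Loh and Wainwright 2017), but their criteria are nonconvex when the Gram matrix is singular. Selesnick (2017) introduced a design-dependent nonconvex penalty that keeps the criterion convex, and Liu, Molstad, and Chi (2023) extended it to groups. To our knowledge, no tractable convex least squares criterion with a response-free penalty has been shown to return the oracle estimator under a restricted eigenvalue condition without irrepresentability.

In this article we give such a criterion and determine how much of the two objections is due to convexity. There are three main results.

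1. Under a restricted eigenvalue condition and a minimum signal condition, one second-order cone program returns exactly the oracle estimator. A version with a convex penalty returns a known multiple of it. Thus convex penalties do not need irrepresentability, even in linear regression with $p>n$.
2. In model (1), with bounded covariates and sub-Gaussian errors, this equality holds with high probability for all smoothing parameters in a range at once. Both $s$ and $\log p$ may grow like suitable powers of $n$.
3. For a fixed number of relevant variables, Gaussian errors, and a regular nondegenerate design, a convex penalty can have the oracle property without rescaling exactly when $\log p=o(nr_n^2)$. The negative half covers all convex penalties. The positive half includes fixed $p$ with boundedly many visits per subject.

We define the procedure in Section 2, give its convex form in Section 3, and describe its tuning parameters in Section 4. Section 5 contains the theoretical results and Section 6 a discussion. Proofs are in the Appendix.

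## 2. SMOOTHING SPLINES AND REGULARIZED ESTIMATION

For arrays indexed by the observations, let

$$\langle u,w\rangle_n=\frac1n\sum_{i=1}^n\frac1{J_i}\sum_{j=1}^{J_i}u_{ij}w_{ij},\qquad \|u\|_n^2=\langle u,u\rangle_n .$$

Write $Xg$ for the array $\{\mathbf x_i(t_{ij})^Tg(t_{ij})\}$ and $X_kf$ for $\{x_i^{(k)}(t_{ij})f(t_{ij})\}$. Let $\|\cdot\|$ be the $L_2$ norm, and let $W$ be the Sobolev space of integer order $m\ge1$ on $[0,1]$. For $0<h\le1$, put

$$\|f\|_{[h]}^2=\|f\|^2+h^{2m}\|f^{(m)}\|^2 .$$

For vectors of functions, squared norms are summed over components.

Given positive smoothing parameters $\mu=(\mu_1,\dots,\mu_p)$, the oracle smoothing spline $\tilde\beta=\tilde\beta_\mu$ minimizes

$$\|y-Xg\|_n^2+\sum_k\mu_k\|g_k^{(m)}\|^2 \tag{2}$$

over $g\in W^p$ with $g_k=0$ for $k\notin S$. Its components lie in the finite-dimensional space $\mathcal G$ of natural splines of degree $2m-1$ with knots at the observation times (Wahba 1990). We work in $\mathcal G^p$, and denote the quadratic part of (2) by

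$$Q_\mu(g)=\|Xg\|_n^2+\sum_k\mu_k\|g_k^{(m)}\|^2 .$$

Fix $h_0\in(0,1]$. Write $|\cdot|$ for $\|\cdot\|_{[h_0]}$ and $(\cdot,\cdot)$ for its inner product. Let $|g|_1=\sum_k|g_k|$ and $|g|_\infty=\max_k|g_k|$. Define a positive semidefinite operator $A$ on $\mathcal G^p$ by

$$(g,Ag)=\|Xg\|_n^2+h_0^{2m}\|g^{(m)}\|^2 .$$

If $S$ were known, the ideal selection penalty would be $\lambda\sum_{k\notin S}|g_k|$. SCAD imitates it by examining the sizes of the $g_k$, which creates concavity in directions where the loss is flat. We instead recover those sizes from $Ag$, so that concavity occurs only in directions where (2) is curved.

Choose positive numbers $\lambda,\tau,\rho,B,d$ and a positive integer $K$ with $2^K\ge2B/\tau$. Set $\alpha_l=2^{1-l}\rho B/\sqrt d$. Starting from $\bar v^0=0$, define $\bar v^l=\bar v^l(g)$, for $l=1,\dots,K$, by

$$\bar v^l=\arg\min_{v\in\mathcal G^p}\Big\{\tfrac12(v-g,A(v-g))+\tfrac\rho2|v-\bar v^{l-1}|^2+\alpha_l|v|_1\Big\}. \tag{3}$$

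This is a proximal homotopy in the spirit of Xiao and Zhang (2013), applied to the candidate $g$ rather than to the responses.

Inserting $\bar v^K(g)$ directly into a penalty need not preserve convexity. We therefore treat $v=(v^1,\dots,v^K)$ as a variable and charge for departures from (3). With $v^0=0$, call $v$ feasible if

$$\xi^l=A(g-v^l)-\rho(v^l-v^{l-1})\quad\text{satisfies}\quad|\xi^l|_\infty\le\alpha_l,\qquad l=1,\dots,K. \tag{4}$$

For feasible $v$, each gap $\alpha_l|v^l|_1-(\xi^l,v^l)$ is nonnegative. The optimality conditions for (3) say that $\bar v(g)$ is feasible and that all its gaps vanish. The selection penalty is

$$\Phi(g)=\min_{v\text{ feasible}}\Bigg[\lambda\sum_{k=1}^p\Big\{|g_k|-\frac{(|v_k^K|-\tau)_+^2}{\tau}\Big\}_++\frac{2\lambda}{\rho\tau}\sum_{l=1}^K\big\{\alpha_l|v^l|_1-(\xi^l,v^l)\big\}\Bigg]. \tag{5}$$

The first sum is a COSSO-type penalty that switches off for components that $v^K$ finds to be large. The function $\Phi$ involves neither $y$ nor $\mu$.

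Let $\gamma=K\lambda/(\rho\tau)$. For $\theta\in\{0,\gamma\}$, our estimator $\hat\beta$ minimizes over $\mathcal G^p$

$$pl_\theta(g)=\frac12\|y-Xg\|_n^2+\frac12\sum_k\mu_k\|g_k^{(m)}\|^2+\Phi(g)+\frac\theta2Q_\mu(g). \tag{6}$$

We require that

$$\gamma\le1/2,\qquad \mu_k\ge2\gamma h_0^{2m}\quad\text{for all }k. \tag{7}$$

*Remark.* The idea of using the curvature of the loss to offset a design-dependent penalty comes from Selesnick (2017). Describing an evolution by a sum of duality gaps is a discrete form of the variational principle of Brezis and Ekeland (1976). Lemma 1 and Theorem 1 below hold with $\mathcal G$ replaced by any finite-dimensional subspace of $W$, if the oracle is computed in that subspace. They therefore cover penalized splines and, when $\mathcal G$ consists of the constants, linear regression.

## 3. COMPUTATION

Let $H(x)=x^2-(x-\tau)_+^2$, a Huber function, and define

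$$\begin{aligned}F(g,v)={}&\frac\lambda\tau\sum_k\max\big\{\tau|g_k|+H(|v_k^K|),\ |v_k^K|^2\big\}\\&+\frac{2\lambda}{\rho\tau}\sum_l\Big\{\alpha_l|v^l|_1+\big(v^l-\tfrac g2,A(v^l-\tfrac g2)\big)+\tfrac\rho2|v^l-v^{l-1}|^2\Big\}.\end{aligned}$$

**Lemma 1.** For every design, $F$ is jointly convex and

$$\Phi(g)+\frac\gamma2(g,Ag)=\min_{v\text{ feasible}}F(g,v). \tag{8}$$

Under (7), both $pl_0$ and $pl_\gamma$ are convex and have minimizers. For $\theta=\gamma$, the total penalty $pl_\gamma(g)-\|y-Xg\|_n^2/2$ is itself convex.

To compute $\hat\beta$, expand all functions in a basis of $\mathcal G$ and minimize

$$\frac{1+\theta}2Q_\mu(g)-\frac\gamma2(g,Ag)-\langle y,Xg\rangle_n+F(g,v)$$

jointly in $(g,v)$, subject to (4). By (7), the first two terms form a positive semidefinite quadratic. The rest is built from linear terms, norms, convex quadratics, Huber functions, and maxima. This is a second-order cone program of size polynomial in $K$, $p$, and $\dim\mathcal G$. It needs no preliminary fit, and every local minimizer is global.

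## 4. SELECTION OF TUNING PARAMETERS

The $\mu_k$ govern smoothing, and $\lambda$ and $\tau$ govern selection. As with SCAD, $\lambda$ must exceed the noise level, and $\tau$ sets the size beyond which a component is left unpenalized.

The other constants need only be conservative. The number $d$ is an upper bound on $s$, $B$ is an upper bound on $|\tilde\beta|$, and $5\rho$ is a lower bound on a restricted eigenvalue. Because $K$ is logarithmic in $B$, a crude value of $B$ costs little. For $\theta=0$, one may take $h_0^{2m}$ to be the smallest smoothing parameter under consideration. Corollary 2 gives an asymptotically valid choice that uses no knowledge of $\beta$ or of the error distribution.

Our results are simultaneous in $\mu$. The smoothing parameters may thus be chosen from the data by any rule taking values in the stated range, including leave-one-subject-out cross-validation.

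## 5. FINITE-SAMPLE AND LARGE-SAMPLE PROPERTIES

We begin with a deterministic result. Its design assumption is a restricted eigenvalue condition of the type introduced by Bickel, Ritov, and Tsybakov (2009):

$$(u,Au)\ge5\rho|u|^2\qquad\text{whenever }u\in\mathcal G^p\text{ and }|u|_1\le3\sqrt d\,|u|. \tag{9}$$

**Theorem 1.** Suppose that (7) and (9) hold, $s\le d$, $|\tilde\beta|\le B$, and

$$|\langle y-X\tilde\beta,X_kf\rangle_n|\le\lambda|f|/2\qquad\text{for all }k\notin S,\ f\in\mathcal G. \tag{10}$$

Let $\theta\in\{0,\gamma\}$ and $s_0=\#\{k\in S:|\tilde\beta_k|<6\tau\}$. Then the following hold:

a. Every minimizer of (6) satisfies
$$Q_\mu\Big(\hat\beta-\frac{\tilde\beta}{1+\theta}\Big)+2\lambda\sum_{k\notin S}|\hat\beta_k|\le16s_0\lambda\tau .$$

b. If $s_0=0$, then the unique minimizer is $\tilde\beta/(1+\theta)$, and its support is $S$.

**Corollary 1.** Consider linear regression $y=X\beta+\varepsilon$ with a fixed $n\times p$ design whose columns have $\|\cdot\|_n$-norm at most 1. Suppose that $E\exp(a^T\varepsilon)\le\exp(\sigma^2|a|^2/2)$ for all $a$. Let $d\ge\max(s,1)$ and $\kappa>0$, and suppose that $\|Xu\|_n^2\ge\kappa|u|^2$ whenever $|u|_1\le3\sqrt d|u|$. For $0<\delta<1$, take

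$$\lambda=2\sigma\sqrt{\frac{2\log(2p/\delta)}n},\quad B\ge|\beta|+\lambda\sqrt{\frac d\kappa},\quad K=\Big\lceil\log_2\frac{2B}\lambda\Big\rceil,\quad\rho=\frac\kappa5,\quad\tau=\frac{10K\lambda}\kappa .$$

If $\min_{k\in S}|\beta_k|\ge61K\lambda/\kappa$, then with probability at least $1-\delta$ the following hold:

a. The unique minimizer of the convex criterion $pl_0$ is the least squares estimator on $S$.

b. The convex penalty $\Phi(g)+\|Xg\|_n^2/4$ gives exactly $2/3$ of that estimator.

Uniform support recovery by any method requires coefficients of order at least $\sigma\{\log(p-s)/n\}^{1/2}$ (Zhang 2010). For fixed $\kappa$, $s\le p/2$, and $\delta=1/p$, Corollary 1 is within a factor of order $K$ of this limit. When $B/\lambda$ is polynomial in $n$, $K=O(\log n)$.

For model (1), we take $p\ge2$ and $\beta\in W^p$, and make the following assumptions for a constant $M\ge1$:

(C1) The covariate processes are iid and jointly measurable, and the $J_i$ are nonrandom. The times are iid, independent of the covariate processes, with a density $f_T$ between $1/M$ and $M$.

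(C2) For all $t$, the eigenvalues of $\Gamma(t)=E\{\mathbf x(t)\mathbf x(t)^T\}$ are at least $1/M$. Those of its principal submatrices of order at most $s+1$ are at most $M$.

(C3) $|x^{(k)}(t)|\le M$ for all $k$ and $t$.

(C4) Given the design $\mathcal D$, the subjects' error vectors $\varepsilon_i$ are independent, and their laws do not depend on $\beta$. Moreover, $E\{\exp(a^T\varepsilon_i)\mid\mathcal D\}\le\exp(a^TV_ia/2)$ for all $a$, where $V_i$ is positive semidefinite with diagonal entries at most $M^2$.

Condition (C4) allows any Gaussian within-subject correlation. For fixed $s$, the upper bound in (C2) follows from (C3) after enlarging $M$.

Let $N=n^2/\sum_iJ_i^{-1}$, which is the total number of observations when the $J_i$ are equal. Fix $0<\delta<1/2$ and bandwidths $0<h_-\le h_+$ with $h_-\le h_0$. For $k\notin S$, let $c_k(t)=\Gamma_{SS}(t)^{-1}\Gamma_{Sk}(t)$. Let $\omega(h)$ be the supremum of $|c_k(t)-c_k(t')|$ over $k\notin S$ and $|t-t'|\le h$, taken to be 0 if $s=0$ or $s=p$. Define

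$$\eta_n^2=\frac{\log(pn/\delta)}{nh_-},\qquad\sigma_n^2(h)=(s+1)\Big(\frac1n+\frac1{Nh}\Big)+\frac{\log(p/\delta)}n,$$

$$e_n=\sigma_n(h_-)+h_+^m\|\beta^{(m)}\|,\qquad\zeta_n=\min\big\{1,\ s\eta_n+\omega(h_0)+(h_+/h_0)^m\big\}.$$

Up to a constant, $e_n$ bounds the error of the oracle. One may always replace $\zeta_n$ by 1, so the next result needs no continuity of $\Gamma$.

**Theorem 2.** Assume (C1)–(C4). There is a constant $C$, depending only on $M$ and $m$, with the following property. Suppose that $d\ge\max(s,1)$ and

$$\begin{gathered}Cd\eta_n\le1,\qquad C\rho\le1,\qquad2\gamma\le(h_-/h_0)^{2m},\\ \lambda\ge C\{\sigma_n(h_0)+\zeta_ne_n\},\qquad B\ge|\beta|+C(h_0/h_-)^me_n.\end{gathered} \tag{11}$$

Then, with probability at least $1-\delta$, the following hold simultaneously for all $\mu\in[h_-^{2m},h_+^{2m}]^p$ and both values of $\theta$:

a. $\|X\{\hat\beta-\tilde\beta_\mu/(1+\theta)\}\|_n^2\le16s\lambda\tau$.

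b. If $\min_{k\in S}\|\beta_k\|\ge6\tau+Ce_n$, then $\hat\beta$ is unique, has support $S$, and equals $\tilde\beta_\mu/(1+\theta)$.

For example, take $h_-=h_0=h_+$, $\gamma=1/2$, and $\rho$ a small constant. Then part b requires a signal of order $Ke_n$, a logarithmic multiple of the oracle's error bound. The restriction on dimension is that $d^2\log(pn/\delta)$ be at most a small multiple of $nh_-$.

**Corollary 2.** Assume (C1)–(C4), and let $s$ and the nonzero coefficient functions be fixed. Suppose that $\log p=O(n^a)$ with $0\le a<1$, and choose $0<b<1-a$. With $\ell=\log n$, take

$$h_0=n^{-b},\quad\lambda=\ell^{-3},\quad\tau=\rho=\ell^{-1},\quad B=d=\ell,\quad K=\lceil\log_2(2\ell^2)\rceil .$$

For large $n$, with probability at least $1-1/n$, the minimizer of $pl_0$ has support $S$ and equals $\tilde\beta_\mu$ for every $\mu\in[n^{-2mb},\ell^{-8}]^p$.

The decoupling is exact. On the event of Theorem 2b, the selected variables do not depend on $\mu$, and the estimate for $\theta=0$ is given by (2), in which no selection parameter appears. Under Corollary 2, every limit distribution and every asymptotic confidence band for the oracle smoothing spline carries over to $\hat\beta$.

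We now ask when a convex *penalty* has the oracle property without rescaling. By a convex-penalized estimator we mean a measurable minimizer, defined for all $y$, of

$$\tfrac12\|y-Xg\|_n^2+P_n(g)$$

over a linear space of vectors of functions. The convex function $P_n$ and the space may depend on the design and the error distribution, but not on $y$ or $\beta$. Separability is not assumed.

Let the oracle use $\mu_k=N^{-2m/(2m+1)}$, and put

$$r_n^2=n^{-1}+N^{-2m/(2m+1)}.$$

This is the minimax squared error for a mean function observed at random times (Cai and Yuan 2011). We say that an estimator has the *oracle property* if

$$P(\hat\beta\text{ has support }S)\to1\qquad\text{and}\qquad\|X(\hat\beta-\tilde\beta)\|_n=o_P(r_n)$$

for every fixed list of $s\ge0$ nonzero functions in $W$, uniformly over their positions among the $p$ coefficients. We need two further conditions:

(C5) The entries of $\Gamma$ have a common modulus of continuity that does not depend on $n$.

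(C6) Given $\mathcal D$, the errors are Gaussian. For some $c_0>0$, with probability tending to 1,
$$\operatorname{var}(\langle\varepsilon,x^{(k)}-x^{(k')}\rangle_n\mid\mathcal D)\ge c_0/n\quad\text{for all }k\ne k'.$$

When $\log p=o(n)$, Hoeffding's inequality and (C1)–(C3) give $\|x^{(k)}-x^{(k')}\|_n^2\ge1/M$ for all $k\ne k'$, with probability tending to 1. For Gaussian errors, (C6) therefore holds in two standard situations. In the first, the $J_i$ are bounded and the errors contain independent measurement errors of fixed positive variance. In the second, the covariates are time-invariant and the errors contain an independent random intercept of fixed positive variance.

**Theorem 3.** Assume (C1)–(C4), $p\ge2$, and $\log p=o(n)$.

a. If (C5) holds and $\log p=o(nr_n^2)$, then the tuning parameters can be chosen, independently of $\beta$, so that the convex-penalized estimator (6) with $\theta=\gamma$ has the oracle property. Moreover,
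$$\max_k\sup_t|\hat\beta_k(t)-\tilde\beta_k(t)|=o_P(r_n).$$

b. If (C6) holds and some convex-penalized estimator has the oracle property, then $\log p=o(nr_n^2)$.

With bounded $J_i$, the condition is $\log p=o(n^{1/(2m+1)})$. With fixed $p$ and $J_i=J$, it is $J=o(n^{1/(2m)})$. In the latter case, under (C1)–(C6), convex penalties lose the oracle property exactly when sampling becomes dense enough for root-$n$ estimation. By the uniform bound in part a, any pointwise limit distribution of $\tilde\beta$ on the scale $r_n$ is shared by $\hat\beta$.

## 6. DISCUSSION

We have given a convex criterion that decouples smoothing from selection, and have separated the two usual objections to convex penalties. The irrepresentable condition can be removed by adapting the penalty to the design. Bias cannot be removed: under (C6), a convex penalty that selects consistently must depart from the oracle by at least a multiple of $(\log p/n)^{1/2}$ for some $\beta$. Theorem 3 shows that, in its setting, this is the only obstacle. The departure matters for root-$n$ estimation but can be negligible for nonparametric estimation.

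Several limitations remain. Exact selection requires a minimum signal, and the oracle property is not uniform over vanishing coefficients (cf. Leeb and Pötscher 2008). Theorem 3 concerns fixed $s$. We do not know whether a tractable convex penalty can avoid the factor $K$ in Corollary 1. The program in Section 3 has $K+1$ copies of the spline coefficients, and we have not studied its numerical performance.

Theorem 1 holds for any inner product on the observations, so it allows a working correlation structure. We have verified its hypotheses only under working independence.

## APPENDIX: PROOFS

Unless otherwise stated, $C$ denotes a constant depending only on $M$ and $m$, whose value may change. We write $u_S$ for $u$ with its components outside $S$ set to 0.

### A.1 Proof of Lemma 1

The feasible set contains $\bar v(g)$. Because $(A+\rho I)v^l=Ag+\rho v^{l-1}-\xi^l$, it is compact, and it is uniformly bounded when $Ag$ is bounded. Thus the minimum in (5) is attained and $\Phi\ge0$. Completing squares gives

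$$-(\xi^l,v^l)=\big(v^l-\tfrac g2,A(v^l-\tfrac g2)\big)-\tfrac14(g,Ag)+\tfrac\rho2\big\{|v^l-v^{l-1}|^2+|v^l|^2-|v^{l-1}|^2\big\}.$$

Sum over $l$ and multiply by $2\lambda/(\rho\tau)$. The terms $-(g,Ag)/4$ contribute $-\gamma(g,Ag)/2$, and the telescoping terms contribute $\lambda|v^K|^2/\tau$. Also,

$$\lambda\Big\{|g_k|-\frac{(|v_k^K|-\tau)_+^2}\tau\Big\}_++\frac\lambda\tau|v_k^K|^2=\frac\lambda\tau\max\big\{\tau|g_k|+H(|v_k^K|),|v_k^K|^2\big\}.$$

This proves (8).

The function $H$ is convex and nondecreasing on $[0,\infty)$, so $F$ is convex. The constraints (4) are jointly convex in $(g,v)$. Hence the left side of (8) is a finite convex function of $g$. Condition (7) gives

$$2\gamma(g,Ag)\le Q_\mu(g), \tag{A.1}$$

so $pl_\theta$ is convex. For $\theta=\gamma$, the total penalty equals

$$\Phi(g)+\frac\gamma2(g,Ag)+\frac12\sum_k\{(1+\gamma)\mu_k-\gamma h_0^{2m}\}\|g_k^{(m)}\|^2,$$

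which is convex.

On a sublevel set of $pl_\theta$, $(g,Ag)$ is bounded. So are $Ag$ and the feasible $v$, and therefore $\Phi(g)\ge\lambda|g|_1-\text{constant}$ there. Sublevel sets are thus compact, and a minimizer exists.

### A.2 Proof of Theorem 1

Let $g^*=\tilde\beta/(1+\theta)$. It is supported on $S$ and satisfies $|g^*|\le B$.

*Step 1: The sequence (3) recovers $g^*$.* Put $u^l=\bar v^l(g^*)-g^*$. We show by induction that $|u^l|\le2^{-l}B$. This holds for $l=0$.

Suppose that $|u^{l-1}|\le b=2^{1-l}B$, and write $u=u^l$. The vector $-Au-\rho(u-u^{l-1})$ is a subgradient of $\alpha_l|\cdot|_1$ at $g^*+u$. Therefore,

$$(u,Au)+\rho|u|^2-\rho(u^{l-1},u)\le\alpha_l(|g^*|_1-|g^*+u|_1)\le\alpha_l(2|u_S|_1-|u|_1).$$

Because $|u_S|_1\le\sqrt d|u|$ and $\alpha_l=\rho b/\sqrt d$,

$$(u,Au)+\rho|u|^2+\alpha_l|u|_1\le3\rho b|u|.$$

In particular, $|u|_1\le3\sqrt d|u|$. Now (9) gives $6\rho|u|^2\le3\rho b|u|$, which completes the induction. Hence

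$$|\bar v^K(g^*)-g^*|\le\tau/2. \tag{A.2}$$

*Step 2: An upper bound on $\Phi(g^*)$.* Evaluate (5) at $\bar v(g^*)$, where all gaps vanish. The terms with $k\notin S$ are 0. If $|g_k^*|\ge4\tau$, then (A.2) gives

$$(|\bar v_k^K|-\tau)_+^2/\tau\ge(|g_k^*|-3\tau/2)^2/\tau\ge|g_k^*|,$$

so the $k$th term is again 0. Each remaining term is at most $4\lambda\tau$. Because $1+\theta\le3/2$, there are at most $s_0$ of them. Thus

$$\Phi(g^*)\le4s_0\lambda\tau. \tag{A.3}$$

*Step 3: A global lower bound on $\Phi$.* Define $\Phi_S$ by deleting the terms with $k\in S$ from the first sum in (5). Then $\Phi\ge\Phi_S$. The proof of Lemma 1 applies to $\Phi_S$, with the corresponding maxima in $F$ replaced by $|v_k^K|^2$. In particular, its defining objective is convex in $v$, and $\Phi_S(g)+\gamma(g,Ag)/2$ is convex in $g$.

Each problem in (3) is strongly convex, so $\bar v(g)$ is continuous in $g$. By (A.2), for $g$ near $g^*$ we have $|\bar v_k^K(g)|<\tau$ for all $k\notin S$. Fix such a $g$. For feasible $v$ near $\bar v(g)$, the objective defining $\Phi_S(g)$ equals $\lambda|g_{S^c}|_1$ plus nonnegative gaps, and these vanish at $\bar v(g)$. So $\bar v(g)$ is a local minimizer, and by convexity a global one. It follows that

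$$\Phi_S(g)=\lambda|g_{S^c}|_1\quad\text{in a neighborhood of }g^*.$$

The convex function $u\mapsto\Phi_S(g^*+u)+\gamma(u,Au)/2$ therefore vanishes at 0 and has directional derivative $\lambda|u_{S^c}|_1$ there. Consequently, for every $u\in\mathcal G^p$,

$$\Phi(g^*+u)\ge\lambda|u_{S^c}|_1-\frac\gamma2(u,Au). \tag{A.4}$$

*Step 4: Conclusion.* The normal equations for $\tilde\beta$ give

$$pl_\theta(g^*+u)-pl_\theta(g^*)=\frac{1+\theta}2Q_\mu(u)-\langle y-X\tilde\beta,Xu_{S^c}\rangle_n+\Phi(g^*+u)-\Phi(g^*).$$

By (10), (A.1), (A.3), and (A.4), the right side is at least

$$\frac14Q_\mu(u)+\frac\lambda2|u_{S^c}|_1-4s_0\lambda\tau .$$

This proves part a. If $s_0=0$, a minimizer has $u_{S^c}=0$ and $Q_\mu(u)=0$. Then (A.1) and (9) imply $u=0$, which proves part b.

### A.3 Proof of Corollary 1

Take $\mathcal G$ to be the constants, so that the roughness terms vanish. Since $\kappa\le1$, we have $\tau\ge\lambda$ and $2^K\ge2B/\tau$. Also $\gamma=1/2$, and (9) holds.

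For $k\notin S$, the variable $\langle y-X\tilde\beta,x^{(k)}\rangle_n$ is sub-Gaussian with variance parameter at most $\sigma^2/n$. For $k\in S$, $\tilde\beta_k-\beta_k$ is sub-Gaussian with variance parameter at most $\sigma^2/(n\kappa)$. By a union bound, with probability at least $1-\delta$ their absolute values are all at most $\lambda/2$ and $\lambda/(2\sqrt\kappa)$, respectively.

On this event (10) holds, $|\tilde\beta|\le B$, and $|\tilde\beta_k|\ge60K\lambda/\kappa=6\tau$ for $k\in S$. Apply Theorem 1b.

### A.4 Useful Lemmas

We use the interpolation inequality (Adams and Fournier 2003, chap. 5)

$$h^j\|f^{(j)}\|\le C\|f\|_{[h]},\qquad0\le j\le m,\quad0<h\le1. \tag{A.5}$$

Write $\|f\|_{(h)}^2=\|f\|^2+h^2\|f'\|^2$, so that $\|f\|_{(h)}\le C\|f\|_{[h]}$. In both lemmas we assume (C1)–(C4) and $(s+1)\eta_n\le1$.

**Lemma A.1.** With probability at least $1-\delta/2$, for all $k,k'$ and all $f,g$ in the first-order Sobolev space,

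$$\Big|\langle X_kf,X_{k'}g\rangle_n-\int fg\,\Gamma_{kk'}f_T\Big|\le C\eta_n\|f\|_{(h_-)}\|g\|_{(h_-)}.$$

*Proof.* Write $h=h_-$ and $\Lambda=\log(pn/\delta)$. Let $\nu$ be the signed measure with masses $x_i^{(k)}(t_{ij})x_i^{(k')}(t_{ij})/(nJ_i)$ at the $t_{ij}$, minus its expectation. For an interval $I$ of length $L$, $\nu(I)$ is an average of $n$ independent centered variables, each bounded by $C$ and with variance at most $CL$.

Bernstein's inequality and a union bound give, with probability at least $1-\delta/2$,

$$|\nu(I)|\le C\{(L\Lambda/n)^{1/2}+\Lambda/n\}$$

for all $k,k'$ and all intervals with endpoints in $\{0,1/n,\dots,1\}$. We include in the union bound the case where both covariates are replaced by 1. That case and (C3) show that $\nu$ has total variation at most $C\Lambda/n$ on each grid cell. Hence $|\nu(I)|\le Ch\eta_n$ for every interval of length at most $h$.

Partition $[0,1]$ into intervals with lengths in $[h/2,h]$. Integrating by parts on each,

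$$\Big|\int\phi\,d\nu\Big|\le Ch\eta_n\sum_I\Big(\sup_I|\phi|+\int_I|\phi'|\Big)\le C\eta_n\int(|\phi|+h|\phi'|).$$

Take $\phi=fg$ and use the Cauchy–Schwarz inequality.

**Lemma A.2.** With probability at least $1-\delta$, the conclusion of Lemma A.1 holds and

$$|\langle\varepsilon,Xu\rangle_n|\le C\sigma_n(h)\|u\|_{[h]}$$

for $h\in\{h_-,h_0\}$, every $k$, and every $u\in W^p$ supported on $S\cup\{k\}$.

*Proof.* We use the following consequence of the inequality of Hsu, Kakade, and Zhang (2012). Suppose that $E\exp(a^T\varepsilon)\le\exp(a^TVa/2)$ for all $a$. If $L$ is a linear map into a Hilbert space and $\Sigma=LVL^*$, then

$$P\big\{\|L\varepsilon\|>(\operatorname{tr}\Sigma)^{1/2}+(2z\|\Sigma\|_{\rm op})^{1/2}\big\}\le e^{-z}.$$

Set $z=\log(8p/\delta)$, and condition on a design satisfying Lemma A.1. Let $V$ be block diagonal with blocks $V_i$. Let $L\varepsilon$ represent the functional $u\mapsto\langle\varepsilon,Xu\rangle_n$ on first-order Sobolev vectors supported on $S\cup\{k\}$, with norm $\|\cdot\|_{(h)}$.

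By (C2) and Lemma A.1, $\|Xu\|_n\le C\|u\|_{(h)}$ for these vectors. Since $\|V_i\|_{\rm op}\le M^2J_i$, it follows that $\|\Sigma\|_{\rm op}\le C/n$.

For $t\le t'$, the reproducing kernel of $\|\cdot\|_{(h)}$ is

$$R_h(t,t')=\frac{\cosh(t/h)\cosh\{(1-t')/h\}}{h\sinh(1/h)}\le\frac3he^{-|t-t'|/h}.$$

Thus $\operatorname{tr}\Sigma\le(s+1)M^4T_h$, where

$$T_h=\sum_i(nJ_i)^{-2}\sum_{j,j'}R_h(t_{ij},t_{ij'}).$$

Separating $j=j'$ from $j\ne j'$ gives $ET_h\le3/(Nh)+6M/n$. The $n$ summands are independent and lie in $[0,3/(n^2h)]$. By Bernstein's inequality, except on a set of designs of probability at most $e^{-z}$,

$$T_h\le2ET_h+\frac{Cz}{n^2h}\le C\Big(\frac1n+\frac1{Nh}\Big).$$

The last step uses $\eta_n\le1$. The $2p+2$ additional exceptional events have total probability at most $\delta/2$, and (A.5) completes the proof.

### A.5 Proof of Theorem 2

Work on the event of Lemma A.2, which does not depend on $\mu$. We verify the hypotheses of Theorem 1, taking the constant in (11) sufficiently large. Condition (7) follows directly from (11).

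Let $h\in\{h_-,h_0\}$ and suppose that $\sum_k\|u_k\|_{[h]}\le3\sqrt d\|u\|_{[h]}$. By (C1), (C2), and Lemma A.1,

$$\|Xu\|_n^2+h^{2m}\|u^{(m)}\|^2\ge(M^{-2}-Cd\eta_n)\|u\|_{[h]}^2\ge\frac{\|u\|_{[h]}^2}{2M^2}. \tag{A.6}$$

Taking $h=h_0$ proves (9). Taking $h=h_-$ shows that $Q_\mu(u)\ge\|u\|_{[h_-]}^2/(2M^2)$ for $u$ supported on $S$. The oracle is therefore unique. For all such $u\in W^p$, it satisfies

$$\langle y-X\tilde\beta,Xu\rangle_n=\sum_{k\in S}\mu_k\int\tilde\beta_k^{(m)}u_k^{(m)}. \tag{A.7}$$

Put $\Delta=\tilde\beta-\beta$ and take $u=\Delta$. This gives

$$Q_\mu(\Delta)=\langle\varepsilon,X\Delta\rangle_n-\sum_k\mu_k\int\beta_k^{(m)}\Delta_k^{(m)}\le Ce_nQ_\mu(\Delta)^{1/2}.$$

Hence

$$\|X\Delta\|_n+\|\Delta\|_{[h_-]}+\Big(\sum_k\mu_k\|\tilde\beta_k^{(m)}\|^2\Big)^{1/2}\le Ce_n. \tag{A.8}$$

It follows that $|\tilde\beta|\le|\beta|+C(h_0/h_-)^me_n\le B$ and that $|\tilde\beta_k|\ge\|\beta_k\|-Ce_n$.

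It remains to prove (10). Fix $k\notin S$ and $f\in W$. Since $\|X_kf\|_n\le C|f|$, Lemma A.2 and (A.8) yield

$$|\langle y-X\tilde\beta,X_kf\rangle_n|\le C\{\sigma_n(h_0)+e_n\}|f|. \tag{A.9}$$

For a second bound, note that $c_k^T\Gamma_{SS}c_k\le\Gamma_{kk}$, so $|c_k(t)|\le C$. Extend $c_k$ by its endpoint values outside $[0,1]$, and convolve it with a fixed smooth probability density rescaled to $[-h_0,h_0]$. The result $\bar c$ satisfies

$$|\bar c(t)-c_k(t)|\le\omega(h_0),\qquad|\bar c^{(j)}(t)|\le Ch_0^{-j}\quad(0\le j\le m).$$

Let $w$ equal $\bar cf$ on $S$ and 0 elsewhere. The Leibniz rule and (A.5) give $|w|\le C|f|$. Let $u$ have $u_k=f$, $u_S=-w$, and all other components 0. Then

$$\langle y-X\tilde\beta,X_kf\rangle_n=\langle\varepsilon,Xu\rangle_n-\langle X\Delta,Xu\rangle_n+\langle y-X\tilde\beta,Xw\rangle_n.$$

We bound the absolute values of the three terms. By Lemma A.2, the first is at most $C\sigma_n(h_0)|f|$. By (A.7) and (A.8), the third is at most $Ce_n(h_+/h_0)^m|f|$. By Lemma A.1 and (A.8), $\langle X\Delta,Xu\rangle_n$ is within $Cs\eta_ne_n|f|$ of

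$$\int\Delta_S^T\Gamma_{SS}(c_k-\bar c)\,f\,f_T,$$

and this integral is at most $C\omega(h_0)e_n|f|$ in absolute value.

Combining these bounds with (A.9), we obtain

$$|\langle y-X\tilde\beta,X_kf\rangle_n|\le C\{\sigma_n(h_0)+\zeta_ne_n\}|f|.$$

Thus (11) implies (10), and both parts follow from Theorem 1.

### A.6 Proof of Corollary 2

Take $h_-=h_0$, $h_+=\ell^{-4/m}$, and $\delta=1/n$. Because $N\ge n$ and $a+b<1$, both $\eta_n$ and $\sigma_n(h_0)$ tend to 0 polynomially in $n$. Hence $e_n=O(\ell^{-4})=o(\lambda)$. Also $\gamma=K/\ell\to0$. Condition (11) and the signal condition of Theorem 2b therefore hold for large $n$.

### A.7 Proof of Theorem 3

To prove part a, let $h=N^{-1/(2m+1)}$. Because $p\ge2$, the hypothesis implies $nr_n^2\to\infty$. Hence $r_n\sim h^m$, and $nh\ge\sqrt n$ eventually. Take

$$h_-=h_+=h,\qquad h_0=h^{3/4},\qquad\delta=1/(nr_n^2).$$

Then $\eta_n\to0$, since $\log p=o(nh^{2m})$. For each fixed list of coefficient functions, $\sigma_n(h_0)=o(r_n)$ and $e_n=O(r_n)$.

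By (C2), (C3), and (C5), $\omega(h_0)$ is at most an $s$-dependent multiple of the common modulus of continuity at $h_0$. Also $(h/h_0)^m\to0$. There is therefore a positive sequence $z_n\to0$, not depending on $\beta$, such that $\eta_n\le z_n$ and, for each fixed list,

$$\sigma_n(h_0)+\zeta_ne_n=O(z_nr_n)$$

uniformly over positions.

Put $\ell=z_n^{-1/5}$, and choose

$$\lambda=\ell z_nr_n,\quad\tau=\rho=1/\ell,\quad B=d=\ell,\quad K=\lceil\log_2(2\ell^2)\rceil.$$

Then $\gamma=K\ell^{-2}r_n=o(r_n)$. In addition, $(h/h_0)^{2m}=h^{m/2}\gg r_n$ and $(h_0/h)^me_n\to0$. Thus (11) and the signal condition hold eventually.

By Theorem 2b, with probability tending to 1, $\hat\beta=\tilde\beta/(1+\gamma)$ and its support is $S$. The bound on $R_h$ and (A.8) give

$$\sup_t|\Delta_k(t)|\le Ch^{-1/2}e_n\to0.$$

Consequently, $\sup_t|\hat\beta_k(t)-\tilde\beta_k(t)|=O_P(\gamma)=o_P(r_n)$. With (C3) and fixed $s$, this proves part a.

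For part b we use the following lemma. That a convex penalty strong enough to suppress noise must bias large signals is the theme of Bellec (2018).

**Lemma A.3.** Condition on a design satisfying (C3) and the variance bound in (C6), with Gaussian errors satisfying (C4). There is $c>0$, depending only on $M$ and $c_0$, such that the following holds when $p\ge2$ and $\log p\le cn$. Suppose that a convex-penalized estimator has $X\hat\beta=0$ with probability at least $7/8$ when $\beta=0$. Then, for at least half of the indexes $k$,

$$P_k\big\{\|X(\hat\beta-\tilde\beta)\|_n\ge c(\log p/n)^{1/2}\big\}\ge1/2,$$

where $P_k$ refers to $\beta_k\equiv1$ with all other coefficients 0.

*Proof.* We use two Gaussian inequalities (Boucheron, Lugosi, and Massart 2013, thms. 5.6 and 13.4). First, an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $L\sqrt{2z}$, in a given direction, with probability at most $e^{-z}$. Second, by Sudakov's inequality, $q$ centered jointly Gaussian variables at mutual $L_2$ distance at least $a$ have expected maximum at least a universal multiple of $a\sqrt{\log q}$.

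Adding the first-order conditions at two responses $y$ and $w$ gives

$$\|X\hat\beta(y)-X\hat\beta(w)\|_n^2\le\langle y-w,X\hat\beta(y)-X\hat\beta(w)\rangle_n .$$

Hence

$$\|X\hat\beta(y)-X\hat\beta(w)\|_n\le\|y-w\|_n. \tag{A.10}$$

Suppose that the conclusion fails on a set $G$ of more than $p/2$ indexes. Then $G$ has at least $\max(2,\sqrt p)$ elements. Let $Z_k=\langle\varepsilon,x^{(k)}\rangle_n$, which has variance at most $M^4/n$. For some $c_1>0$ depending only on $M$ and $c_0$,

$$P\Big\{\max_{k\in G}Z_k\ge c_1(\log p/n)^{1/2}\Big\}\ge1/4.$$

For $p$ above a constant, this follows from the two Gaussian inequalities. For smaller $p$, it follows because some $Z_k$ with $k\in G$ has variance at least $c_0/(4n)$.

For some $k\in G$, therefore, the set

$$E=\{w:X\hat\beta(w)=0,\ \langle w,x^{(k)}\rangle_n\ge c_1(\log p/n)^{1/2}\}$$

satisfies $P(\varepsilon\in E)\ge1/(8p)$. The $\|\cdot\|_n$-distance from $\varepsilon$ to $E$ is an $(M/\sqrt n)$-Lipschitz function of a standard Gaussian vector. It vanishes with probability at least $1/(8p)$, so its mean is at most $M\{2\log(8p)/n\}^{1/2}$. Applying concentration again, with probability at least $1-1/(8p)$ there is a point $w=\varepsilon+u$ in $E$ with

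$$\|u\|_n^2\le9M^2\log(8p)/n.$$

Write $x=x^{(k)}$. Under $P_k$ the response is $y=x+\varepsilon$, so (A.10) gives $\|X\hat\beta(y)\|_n\le\|x-u\|_n$. Therefore,

$$\langle X\hat\beta(y),x\rangle_n\le\tfrac12(\|x\|_n^2+\|x-u\|_n^2)=\|x\|_n^2-\langle u,x\rangle_n+\tfrac12\|u\|_n^2.$$

Constants are not penalized in (2), so the oracle satisfies $\langle X\tilde\beta,x\rangle_n=\|x\|_n^2+\langle\varepsilon,x\rangle_n$. Subtracting,

$$\langle X(\tilde\beta-\hat\beta),x\rangle_n\ge\langle w,x\rangle_n-\tfrac12\|u\|_n^2\ge\frac{c_1}2(\log p/n)^{1/2},$$

provided that $\log p\le cn$ with $c$ small. Since $\|x\|_n\le M$, this contradicts $k\in G$ when $c\le c_1/(2M)$. The lemma is proved.

Now suppose that a convex-penalized estimator has the oracle property. Under $\beta=0$, $P(\hat\beta\ne0)\to0$. By Markov's inequality and (C6), the hypotheses of Lemma A.3 hold on a set of designs with probability tending to 1. Averaging over the design and over $k$, we obtain

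$$\max_kP_k\big\{\|X(\hat\beta-\tilde\beta)\|_n\ge c(\log p/n)^{1/2}\big\}\ge1/4-o(1).$$

The oracle property holds uniformly over positions, so $(\log p/n)^{1/2}=o(r_n)$. This proves part b.
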